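\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Feedback Representation for a Linear-Quadratic Stackelberg Game of Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
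\maketitle

\noindent{\bf Abstract:}\quad This paper treats the linear-quadratic (LQ) Stackelberg game of backward stochastic differential equations (BSDEs) of Zheng and Shi, with one Brownian motion, bounded deterministic coefficients, unconstrained controls, nonnegative state weights and uniformly positive control weights. Their main theorem gives the leader's optimal control in feedback form, provided that two high-dimensional Riccati equations are solvable. We give a short proof of it, with some misprinted coefficients corrected. The game is first solved in a Hilbert space, without maximum principles. The optimality systems of the two players then have the same form, and one decoupling lemma yields both feedback laws. A separate argument shows that, under the same assumptions, the Riccati equations are always uniquely solvable, so the proviso can be dropped.

\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg game, BSDE, linear-quadratic control, Riccati equation

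\section{Introduction}

In a Stackelberg game the leader commits to a strategy and the follower replies optimally. The leader's problem is thus constrained by another optimization problem, and its difficulty depends on how that constraint is written.

The concept is due to von Stackelberg \cite{S34}. Simaan and Cruz \cite{SC73} solved deterministic LQ games in a Hilbert space setting. Yong \cite{Y02} treated stochastic LQ games with a forward state, and obtained the leader's Riccati equation by stacking state and adjoint variables. Bensoussan et al.\ \cite{BCS15} used the follower's Hamiltonian system as the leader's state equation. Li and Yu \cite{LY18} characterized multilevel equilibria by forward-backward stochastic differential equations (FBSDEs). For forward open-loop games, L\"u et al.\ \cite{LMW26} recently noted that the leader's Riccati equation is known to be solvable only in special cases.

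When the terminal state is prescribed, the dynamics is a BSDE \cite{PP90}. Lim and Zhou \cite{LZ01} solved the one-player LQ problem for BSDEs with a pair of Riccati equations. Li et al.\ \cite{LSX19} and Sun and Wang \cite{SW21} applied Hilbert space methods to its mean-field and random-coefficient versions.

Zheng and Shi \cite{ZS} studied the Stackelberg game of BSDEs, and later its partial information version \cite{ZS2}. Their main result, \cite[Theorem 4.4]{ZS}, is the feedback representation of the leader's optimal control. Its proof rests on four necessary or sufficient optimality theorems quoted from \cite{DZ99,P93,SW10}. The follower's system is decoupled first, so the leader controls an FBSDE whose coefficients contain the follower's Riccati solutions. The adjoint of that FBSDE is computed, and the enlarged system is decoupled again. Solvability of the leader's Riccati equations is assumed. It is discussed for constant coefficients with $C=0$ in \eqref{state} below, under determinant conditions. Feng et al.\ \cite{FHH} allowed random coefficients and terminal constraints. They derived the open-loop optimality system through several auxiliary FBSDEs and studied global solvability in special cases.

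We reprove the theorem of Zheng and Shi by carrying out both optimizations before any decoupling. We work with bounded deterministic coefficients and the standard positivity conditions, stated as (L1) and (L2) below. Our contributions are these. (1) Two gradient computations and one duality identity replace the four quoted theorems, and they also give uniqueness. From stochastic analysis we use only It\^o's formula and the well-posedness of uncoupled linear equations. (2) The decoupling is done once, in Lemma \ref{dec}, and serves both players. The lemma also proves an invertibility that \cite{ZS} uses without proof. This gives the main result, Theorem \ref{main}. The misprints that we correct are listed in Remark \ref{misprints}. (3) Proposition \ref{ric} shows that all four Riccati equations are uniquely solvable on $[0,T]$. We know of no earlier proof of this for the leader's pair. Theorem \ref{main}, with the hypothesis made in \cite{ZS}, does not depend on that addition.

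The tools are not new. The Hilbert space formulation follows \cite{SC73,SW21}, the pair of Riccati transformations follows \cite{LZ01}, and the stacking follows \cite{Y02}. Leaving the follower's system coupled is the approach of \cite{BCS15,FHH}, and the open-loop system \eqref{open} is essentially that of \cite{FHH}.

Section 2 formulates the game and Section 3 solves an abstract version of it. Section 4 derives the two feedback laws and then solves the Riccati equations. Section 5 works out a consumption problem, and Section 6 concludes. All references to \cite{ZS} are to the arXiv version of April 2019.

\section{Problem Formulation}

Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. Let $L^2_{\mathcal F}(0,T;\R^n)$ be the Hilbert space of square integrable, progressively measurable processes, and put $\mathcal U=L^2_{\mathcal F}(0,T;\R^k)$. For matrices and operators, $M\ge0$ includes self-adjointness. The time variable is usually omitted.

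Given a square integrable, $\mathcal F_T$-measurable $\xi$ with values in $\R^n$, the follower chooses $u_1\in\mathcal U$ and the leader chooses $u_2\in\mathcal U$. The state and the costs are
\begin{gather}
-dy=(Ay+Cz+B_1u_1+B_2u_2)dt-z\,dW,\qquad y(T)=\xi,\label{state}\\
J_i(u_1,u_2)=\frac12\E\bigg\{\int_0^T\big[\langle Q_iy,y\rangle+\langle S_iz,z\rangle+\langle R_iu_i,u_i\rangle\big]dt+\langle G_iy(0),y(0)\rangle\bigg\},\quad i=1,2.\label{cost}
\end{gather}
We assume the following throughout.

\smallskip
{\bf (L1)} $A,C,B_i,Q_i,S_i,R_i$ are bounded, measurable, deterministic matrix functions.

{\bf (L2)} $Q_i,S_i\ge0$, $G_i\ge0$ is a constant matrix, and $R_i\ge\delta I$ for some $\delta>0$.

\begin{definition}
A pair $(\bar u_1,\bar u_2)$ is an optimal solution of the game if $J_1(\cdot,u_2)$ has a unique minimizer $\Gamma(u_2)$ for each $u_2$, the control $\bar u_2$ minimizes $u_2\mapsto J_2(\Gamma(u_2),u_2)$, and $\bar u_1=\Gamma(\bar u_2)$.
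\end{definition}

\begin{remark}
This is the setting of \cite[Section 4]{ZS}, whose formulas presuppose scalar noise and unconstrained controls. There $R_i>0$ is written and $R_i^{-1}$ is treated as bounded. Pointwise positivity would not suffice. For $n=k=1$, $A=C=Q_1=S_1=0$, $B_1=G_1=\xi=1$ and $R_1(t)=t$ on $(0,T]$, the infimum $0$ of $J_1(\cdot,0)$ is not attained.
\end{remark}

We use one standard fact; see \cite{PP90,MY99}. A linear SDE or BSDE with bounded coefficients and square integrable data has a unique square integrable solution. The expected squared supremum of the state, and $\E\int_0^T|z|^2dt$ for a BSDE, are at most a constant times the squared norm of the data. The constant depends only on upper bounds for $T$ and the coefficients.

\section{The abstract problem}

In this section $\mathcal U,\mathbb H,\mathbb K$ are arbitrary real Hilbert spaces and $w_0\in\mathbb K$. The operators $B_i:\mathcal U\to\mathbb H$, $L:\mathbb H\to\mathbb K$, $M_i\ge0$ and $R_i\ge\delta I$ are bounded. Consider the game
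\begin{equation}\label{abs}
w=w_0+L(B_1u_1+B_2u_2),\qquad J_i=\tfrac12\langle M_iw,w\rangle+\tfrac12\langle R_iu_i,u_i\rangle .
\end{equation}
Put $N_i=B_iR_i^{-1}B_i^*\ge0$ and $\cN_i=LN_iL^*\ge0$. For bounded operators $U,V\ge0$, multiplying out shows that $I-UV^{1/2}(I+V^{1/2}UV^{1/2})^{-1}V^{1/2}$ is the inverse of $I+UV$. Hence
\begin{equation}\label{res}
\|(I+UV)^{-1}\|\le1+\|U\|\|V\|.
\end{equation}
In particular $E=(I+\cN_1M_1)^{-1}$ exists, and $E^*=(I+M_1\cN_1)^{-1}$.

\subsection{Optimization for the follower}

\begin{theorem}\label{absf}
In the game \eqref{abs}, the follower has a unique optimal reply to each $u_2$. It is $\Gamma(u_2)=-R_1^{-1}B_1^*x$, where $x$ and the resulting state $w$ satisfy
\begin{equation}\label{fsys}
x=L^*M_1w,\qquad w=w_0+L(B_2u_2-N_1x).
\end{equation}
Moreover, $w=E(w_0+LB_2u_2)$.
\end{theorem}

\begin{proof}
The cost $J_1$ is a continuous, uniformly convex quadratic functional of $u_1$. It therefore has a unique minimizer, at which its gradient $R_1u_1+B_1^*L^*M_1w$ vanishes. This gives \eqref{fsys}. Eliminating $x$ gives the last formula.
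\end{proof}

\subsection{Optimization for the leader}

Write
\begin{equation}\label{block}
\mathbf M=\begin{pmatrix}0&M_1\\M_1&M_2\end{pmatrix},
\end{equation}
and form $\mathbf N$, and later $\mathbf Q,\mathbf S,\mathbf G$, in the same way. The operators $L,L^*$, and later the matrices $A,C$, act on pairs componentwise.

\begin{theorem}\label{absl}
The game \eqref{abs} has a unique optimal solution. If $w$ is its state, there are pairs $\mathbf x=(x,q)$ and $\mathbf w=(v,w)$ such that $\bar u_1=-R_1^{-1}B_1^*x$, $\bar u_2=-R_2^{-1}B_2^*q$ and
\begin{equation}\label{lsys}
\mathbf x=L^*\mathbf M\mathbf w,\qquad \mathbf w=(0,w_0)-L\mathbf N\mathbf x .
\end{equation}
\end{theorem}

\begin{proof}
Since $w=E(w_0+LB_2u_2)$, the leader's cost is also continuous, uniformly convex and quadratic. At its unique minimizer $R_2\bar u_2+B_2^*q=0$, where $q=L^*e$ and $e=E^*M_2w$. Put $v=-LN_1q=-\cN_1e$. The equation $(I+M_1\cN_1)e=M_2w$ says that $e=M_1v+M_2w$, so $q=L^*(M_1v+M_2w)$. Together with \eqref{fsys} and $B_2\bar u_2=-N_2q$, this is \eqref{lsys}.
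\end{proof}

\section{The linear quadratic problem}

Take $\mathbb H=L^2_{\mathcal F}(0,T;\R^n)$, $\mathbb K=\mathbb H\times\mathbb H\times\R^n$ and $M_i=\diag(Q_i,S_i,G_i)$. Define
\[
Lf=(y,z,y(0)),\quad\text{where}\quad -dy=(Ay+Cz+f)dt-z\,dW,\quad y(T)=0,
\]
and let $w_0$ be the triple $(y,z,y(0))$ given by \eqref{state} with zero controls. Then \eqref{state}--\eqref{cost} is the game \eqref{abs}. The adjoint of $L$ is
\begin{equation}\label{dual}
L^*(a,b,c)=x,\quad\text{where}\quad dx=(A^\top x+a)dt+(C^\top x+b)dW,\quad x(0)=c.
\end{equation}
Indeed, It\^o's formula for $\langle x,y\rangle$ gives
$\E\int_0^T\langle x,f\rangle dt=\E\int_0^T[\langle a,y\rangle+\langle b,z\rangle]dt+\langle c,y(0)\rangle$.

\subsection{Optimization for the follower}

By \eqref{dual}, both \eqref{fsys} and \eqref{lsys} are systems of the form
\begin{equation}\label{H}
\left\{
\begin{aligned}
dX&=(\sA^\top X+\sF Y+\sD Z)dt+(C^\top X+\sD^\top Y+\sS Z)dW,&X(0)&=\sG Y(0),\\
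-dY&=(\sA Y+CZ-\sN X+h)dt-Z\,dW,&Y(T)&=\zeta .
\end{aligned}
\right.
\end{equation}
Here the matrices are bounded and deterministic, $\sF,\sS,\sN,\sG$ are symmetric, and $h,\zeta$ are square integrable. The coefficient $\sD$ is zero in both systems. We allow it in order to reach the coordinates of \cite{ZS}.

For a symmetric matrix function $\Pi_1$, put $\Theta=(I+\Pi_1\sS)^{-1}$ and $K=\Theta\Pi_1$. Then $K$ is symmetric, because $K=\Pi_1(I+\sS\Pi_1)^{-1}$. With
\[
\bar A=\sA-CK\sD^\top,\qquad \bar F=\sF-\sD K\sD^\top,\qquad \bar N=\sN+CKC^\top,
\]
the Riccati equations of \eqref{H} are
\begin{equation}\label{R}
\left\{
\begin{aligned}
-\dot\Pi_1&=\bar A\Pi_1+\Pi_1\bar A^\top-\Pi_1\bar F\Pi_1+\bar N,&\Pi_1(T)&=0,\\
\dot\Pi_2&=\Pi_2\bar A+\bar A^\top\Pi_2-\Pi_2\bar N\Pi_2+\bar F,&\Pi_2(0)&=\sG .
\end{aligned}
\right.
\end{equation}
Solutions are understood to be absolutely continuous and symmetric, with $\Theta$ bounded. For the equations of the game, the last two properties are automatic by Proposition \ref{ric}.

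\begin{lemma}\label{dec}
Let $(\Pi_1,\Pi_2)$ solve \eqref{R}. Then $I+\Pi_2\Pi_1$ is invertible on $[0,T]$, and the equations
\begin{align}
-d\phi&=\big[(\bar A-\Pi_1\bar F)\phi+(C-\Pi_1\sD)\Theta\eta-h\big]dt-\eta\,dW,&\phi(T)&=-\zeta,\label{phi}\\
d\varphi&=\big[(\bar A^\top-\Pi_2\bar N)\varphi-(\sD+\Pi_2C)\Theta\eta+\Pi_2h\big]dt+\gamma\,dW,&\varphi(0)&=0,\label{varphi}
\end{align}
where
\[
\begin{aligned}
\gamma={}&\big[I+(\Pi_2-\sS)K\big]\big[C^\top(I+\Pi_2\Pi_1)^{-1}(\varphi-\Pi_2\phi)-\sD^\top(I+\Pi_1\Pi_2)^{-1}(\Pi_1\varphi+\phi)\big]\\
&+(\Pi_2-\sS)\Theta\eta,
\end{aligned}
\]
have unique solutions. If $(X,Y,Z)$ solves \eqref{H}, then $X=\Pi_2Y+\varphi$, and $(Y,Z)$ is the unique solution of
\begin{equation}\label{closed}
-dY=\big[(\sA-\sN\Pi_2)Y+CZ-\sN\varphi+h\big]dt-Z\,dW,\qquad Y(T)=\zeta .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{R}, $V=I+\Pi_2\Pi_1$ satisfies
\[
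\dot V=(\bar A^\top-\Pi_2\bar N)V-V(\bar A^\top-\bar F\Pi_1),\qquad V(T)=I.
\]
By Liouville's formula, $V$ and $V^\top=I+\Pi_1\Pi_2$ are invertible on $[0,T]$. Thus \eqref{phi}, \eqref{varphi} and \eqref{closed} are linear equations with bounded coefficients, and they can be solved uniquely in this order.

Given a solution of \eqref{H}, define
\[
\phi=-Y-\Pi_1X,\qquad \eta=-Z-\Pi_1(C^\top X+\sD^\top Y+\sS Z),\qquad \varphi=X-\Pi_2Y .
\]
It suffices to check that these processes satisfy \eqref{phi} and \eqref{varphi}. The boundary values are correct, and $\eta$ is the diffusion coefficient of $\phi$. Solving for $Z$ gives
\begin{equation}\label{Z}
Z=-K(C^\top X+\sD^\top Y)-\Theta\eta .
\end{equation}
So the drifts of $X$ and $Y$ are
\[
b_X=\bar A^\top X+\bar FY-\sD\Theta\eta,\qquad b_Y=\bar NX-\bar AY+C\Theta\eta-h .
\]
By \eqref{R}, the drifts of $-\phi$ and $\varphi$ are
\begin{align*}
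b_Y+\Pi_1b_X+\dot\Pi_1X&=-(\bar A-\Pi_1\bar F)(Y+\Pi_1X)+(C-\Pi_1\sD)\Theta\eta-h,\\
b_X-\Pi_2b_Y-\dot\Pi_2Y&=(\bar A^\top-\Pi_2\bar N)(X-\Pi_2Y)-(\sD+\Pi_2C)\Theta\eta+\Pi_2h,
\end{align*}
as required. The diffusion coefficient of $\varphi$ is $C^\top X+\sD^\top Y+(\sS-\Pi_2)Z$. It equals $\gamma$, by \eqref{Z} and the identities $VX=\varphi-\Pi_2\phi$ and $V^\top Y=-(\Pi_1\varphi+\phi)$. Finally, inserting $X=\Pi_2Y+\varphi$ into \eqref{H} gives \eqref{closed}.
\end{proof}

The follower's system \eqref{fsys} is \eqref{H} for $(X,Y,Z)=(x,y,z)$, with the data
\begin{equation}\label{fdata}
(\sA,\sD,\sF,\sS,\sN,\sG,h,\zeta)=(A,0,Q_1,S_1,N_1,G_1,B_2u_2,\xi).
\end{equation}
For these data we write $P_1,P_2,K_1$ in place of $\Pi_1,\Pi_2,K$. Thus $K_1=(I+P_1S_1)^{-1}P_1$, and \eqref{R} reads
\begin{equation}\label{P}
\left\{
\begin{aligned}
-\dot P_1&=AP_1+P_1A^\top-P_1Q_1P_1+N_1+CK_1C^\top,&P_1(T)&=0,\\
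\dot P_2&=P_2A+A^\top P_2-P_2(N_1+CK_1C^\top)P_2+Q_1,&P_2(0)&=G_1 .
\end{aligned}
\right.
\end{equation}
These are the one-player equations of \cite{LZ01}. Their unique solvability is reproved in Proposition \ref{ric}. We now have \cite[Theorem 4.2]{ZS}.

\begin{theorem}\label{fol}
Under {\bf (L1)} and {\bf (L2)}, the unique optimal reply to $u_2\in\mathcal U$ is
\[
\Gamma(u_2)=-R_1^{-1}B_1^\top(P_2y+\varphi),
\]
where $\varphi$ and the state $(y,z)$ are given by \eqref{phi}--\eqref{closed} with the data \eqref{fdata}.
\end{theorem}

\begin{proof}
Combine Theorem \ref{absf} and Lemma \ref{dec}.
\end{proof}

\subsection{Optimization for the leader}

Put $\Delta=P_2CK_1C^\top P_2$. The coefficients of \cite{ZS}, corrected as in Remark \ref{misprints}, are
\begin{gather*}
\hat A_1=\begin{pmatrix}A-N_1P_2&0\\0&A-N_1P_2\end{pmatrix},\quad
\hat B_1=\begin{pmatrix}P_2B_2\\0\end{pmatrix},\quad
\hat B_2=\begin{pmatrix}0\\B_2\end{pmatrix},\quad
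\hat\xi=\begin{pmatrix}0\\\xi\end{pmatrix},\\
\hat C_1=\begin{pmatrix}C^\top&0\\0&C^\top\end{pmatrix},\quad
\hat D_1=\begin{pmatrix}0&P_2C\\P_2C&0\end{pmatrix},\quad
\hat F_1=\begin{pmatrix}0&\Delta\\\Delta&Q_2\end{pmatrix},\\
\hat F_2=\begin{pmatrix}0&-N_1\\-N_1&0\end{pmatrix},\quad
\hat S_1=\begin{pmatrix}0&S_1-P_2\\S_1-P_2&S_2\end{pmatrix},\quad
\hat G_2=\begin{pmatrix}0&0\\0&G_2\end{pmatrix}.
\end{gather*}
On pairs, $C$ acts as $\hat C_1^\top$. The leader's data are
\begin{equation}\label{ldata}
\begin{gathered}
\sA=\hat A_1-\hat B_2R_2^{-1}\hat B_1^\top,\qquad
\sF=\hat F_1-\hat B_1R_2^{-1}\hat B_1^\top,\qquad
\sN=\hat B_2R_2^{-1}\hat B_2^\top-\hat F_2,\\
\sD=\hat D_1,\qquad \sS=\hat S_1,\qquad \sG=\hat G_2,\qquad h=0,\qquad \zeta=\hat\xi .
\end{gathered}
\end{equation}
For these data $K=(I+\Pi_1\hat S_1)^{-1}\Pi_1$. Collecting terms in \eqref{R} gives equations (4.29) and (4.34) of \cite{ZS}:
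\begin{equation}\label{Pi}
\left\{
\begin{aligned}
-\dot\Pi_1={}&\hat A_1\Pi_1+\Pi_1\hat A_1^\top-\Pi_1\hat F_1\Pi_1+(\Pi_1\hat B_1-\hat B_2)R_2^{-1}(\hat B_1^\top\Pi_1-\hat B_2^\top)\\
&+(\hat C_1^\top-\Pi_1\hat D_1)K(\hat C_1-\hat D_1^\top\Pi_1)-\hat F_2,\qquad \Pi_1(T)=0,\\
\dot\Pi_2={}&\Pi_2\hat A_1+\hat A_1^\top\Pi_2+\Pi_2\hat F_2\Pi_2-(\hat B_1+\Pi_2\hat B_2)R_2^{-1}(\hat B_1+\Pi_2\hat B_2)^\top\\
&-(\hat D_1+\Pi_2\hat C_1^\top)K(\hat D_1^\top+\hat C_1\Pi_2)+\hat F_1,\qquad \Pi_2(0)=\hat G_2 .
\end{aligned}
\right.
\end{equation}
The main result is \cite[Theorem 4.4]{ZS}, to which we add uniqueness.

\begin{theorem}\label{main}
Let {\bf (L1)} and {\bf (L2)} hold, and let $(\Pi_1,\Pi_2)$ solve \eqref{Pi}. Let $(\tilde\phi,\tilde\eta)$ and $\tilde\varphi$ solve \eqref{phi} and \eqref{varphi} with the data \eqref{ldata}. Then the game has a unique optimal solution, given by
\begin{align}
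\bar u_2&=-R_2^{-1}(\hat B_1+\Pi_2\hat B_2)^\top Y-R_2^{-1}\hat B_2^\top\tilde\varphi,\label{u2}\\
\bar u_1&=-R_1^{-1}B_1^\top\big\{[(0,P_2)+(I,0)\Pi_2]Y+(I,0)\tilde\varphi\big\},\label{u1}
\end{align}
where $(Y,Z)$ is the unique solution of
\begin{equation}\label{Y}
\left\{
\begin{aligned}
-dY={}&\Big\{\big[\hat A_1+\hat F_2\Pi_2-\hat B_2R_2^{-1}(\hat B_1+\Pi_2\hat B_2)^\top\big]Y+\hat C_1^\top Z\\
&\quad+(\hat F_2-\hat B_2R_2^{-1}\hat B_2^\top)\tilde\varphi\Big\}dt-Z\,dW,\\
Y(T)={}&\hat\xi .
\end{aligned}
\right.
\end{equation}
The last $n$ components of $Y$ and $Z$ form the optimal state $(\bar y,\bar z)$.
\end{theorem}

\begin{proof}
Theorem \ref{absl} gives existence and uniqueness. In its notation, write $v=(p,\ell,p(0))$ and $w=(\bar y,\bar z,\bar y(0))$, and put $Y=(p,\bar y)$, $Z=(\ell,\bar z)$. By \eqref{dual}, system \eqref{lsys} reads
\begin{equation}\label{open}
\left\{
\begin{aligned}
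d\mathbf x&=(A^\top\mathbf x+\mathbf QY)dt+(C^\top\mathbf x+\mathbf SZ)dW,&\mathbf x(0)&=\mathbf GY(0),\\
-dY&=(AY+CZ-\mathbf N\mathbf x)dt-Z\,dW,&Y(T)&=\hat\xi .
\end{aligned}
\right.
\end{equation}
Let $\Lambda=\left(\begin{smallmatrix}0&P_2\\P_2&0\end{smallmatrix}\right)$. The reversible substitution $\mathbf x=X+\Lambda Y$ turns \eqref{open} into \eqref{H}, with
\begin{gather*}
\sA=A-\mathbf N\Lambda,\qquad \sF=\mathbf Q+\Lambda A+A^\top\Lambda-\Lambda\mathbf N\Lambda-\dot\Lambda,\\
\sD=\Lambda C,\qquad \sS=\mathbf S-\Lambda,\qquad \sN=\mathbf N,\qquad \sG=\mathbf G-\Lambda(0).
\end{gather*}
These are the data \eqref{ldata}. This is immediate for the last four. For the first two, block multiplication and the equation for $P_2$ give
\[
\sA=\begin{pmatrix}A-N_1P_2&0\\-N_2P_2&A-N_1P_2\end{pmatrix},\qquad
\sF=\begin{pmatrix}-P_2N_2P_2&\Delta\\\Delta&Q_2\end{pmatrix}.
\]
Lemma \ref{dec} now gives $(x,q)=(\Lambda+\Pi_2)Y+\tilde\varphi$, and \eqref{closed} is \eqref{Y}. Since $\Lambda\hat B_2=\hat B_1$, the controls of Theorem \ref{absl} are \eqref{u2} and \eqref{u1}.
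\end{proof}

\begin{remark}\label{misprints}
Equation numbers in this remark are those of \cite{ZS}. Our statements differ from the printed ones by the following corrections, none of which matters when $C=0$.

(i) In (4.12) and (4.19), the product $(P_1P_2+I)(P_1S_1+I)^{-1}$ should be
\[
(I+P_2P_1)(I+S_1P_1)^{-1}=I+(P_2-S_1)K_1,
\]
as (4.15) shows. The same product enters $\hat C_1$, and its transpose enters $\hat D_1$.

(ii) In $\hat C_1$, the factor $(P_1P_2+I)^{-1}$ should be $(P_1S_1+I)^{-1}$, as in (4.19). In $\hat D_1$ and $\hat F_1$, the product $P_1(P_1S_1+I)^{-1}$ should be $K_1^\top=K_1$. By the identity in (i), the long entries of $\hat C_1$ and $\hat D_1$ then reduce to $C^\top$ and $P_2C$.

(iii) In (4.36), the two factors $(I+\Pi_2\Pi_1)^{-1}$ that follow $\hat D_1^\top$ should be $(I+\Pi_1\Pi_2)^{-1}$, as in (4.33).
\end{remark}

\subsection{Solvability of the Riccati equations}

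We now go beyond the theorem of \cite{ZS} and remove its hypothesis on \eqref{Pi}. The blocks \eqref{block} are in general indefinite, but \eqref{res} still gives an a priori bound.

\begin{lemma}\label{est}
In the setting of Section 3, let $\mathbf a=(a_1,a_2)\in\mathbb K\times\mathbb K$ and suppose that
\begin{equation}\label{hom}
\mathbf x=L^*(\mathbf M\mathbf w+\mathbf a),\qquad \mathbf w=-L\mathbf N\mathbf x .
\end{equation}
Then $\|\mathbf w\|\le\kappa\|\mathbf a\|$, where $\kappa$ depends only on upper bounds for $\|L\|$, $\|M_i\|$ and $\|N_i\|$. The same holds for the one-player system $x=L^*(M_1w+a)$, $w=-LN_1x$.
\end{lemma}

\begin{proof}
For one player, $w=-E\cN_1a$. For two, put $e=M_1v+M_2w+a_2$. Then \eqref{hom} gives
\[
v=-\cN_1e,\qquad e=E^*(M_2w+a_2),\qquad w=-E(\cN_1a_1+\cN_2e).
\]
Hence $(I+E\cN_2E^*M_2)w=-E\cN_1a_1-E\cN_2E^*a_2$. Estimate \eqref{res} bounds $E$. Since $E\cN_2E^*\ge0$, it also bounds $w$, and therefore $e$ and $v$.
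\end{proof}

We combine this bound with two classical devices: continuation of a decoupling relation by a priori estimates (cf.\ \cite{MY99}), and linearization of a Riccati equation \cite{R72}.

\begin{proposition}\label{ric}
Under {\bf (L1)} and {\bf (L2)}, the systems \eqref{P} and \eqref{Pi} have solutions on $[0,T]$. These are unique among all absolutely continuous matrix functions that satisfy the equations almost everywhere and the boundary conditions.
\end{proposition}

\begin{proof}
The argument is run first for the follower and then for the leader. We write it in the leader's notation, and call a matrix a \emph{weight} if it has the form \eqref{block} with $M_1,M_2\ge0$. For the follower, take $\Lambda=0$, read $\mathbf M,\mathbf N,\mathbf Q,\mathbf S,\mathbf G$ as $M_1,N_1,Q_1,S_1,G_1$, and let a weight be any nonnegative matrix.

In both cases $\mathbf S(s)$ and $\Lambda(t)$ are weights. For the leader this requires $P_2\ge0$. That follows by variation of constants, since $P_2(0)\ge0$ and $\dot P_2=P_2H+H^\top P_2+Q_1$ with $H=A-\frac12(N_1+CK_1C^\top)P_2$.

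{\it Step 1. Test solutions.} Suppose that $\Pi_1$ solves its equation on an interval, with $\Theta$ bounded. Let $\phi$ be deterministic with $-\dot\phi=(\bar A-\Pi_1\bar F)\phi$. Insert
\begin{equation}\label{test}
Y=-\Pi_1X-\phi,\qquad Z=-K(C^\top X+\sD^\top Y)
\end{equation}
into the forward equation of \eqref{H}. The result is a linear SDE for $X$ with drift $\bar A^\top X+\bar FY$, which we may solve from any initial value. By \eqref{R}, $Y$ then has drift $\bar NX-\bar AY$ and diffusion coefficient $-\Pi_1(C^\top X+\sD^\top Y+\sS Z)=Z$. So both differential equations of \eqref{H} hold with $h=0$, and those of \eqref{open} hold for $\mathbf x=X+\Lambda Y$.

{\it Step 2. Existence of $\Pi_1$.} Suppose that $\Pi_1$ has been constructed on $[t,T]$. Take the test solution with $\phi=0$ and a deterministic initial value $X(t)=b$. Then $Y(T)=0$, and for any weight $U$,
\[
\mathbf x(t)=UY(t)+\alpha,\qquad\text{where }\alpha=\big[I+(U-\Lambda(t))\Pi_1(t)\big]b .
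\]
By \eqref{dual}, this is a system \eqref{hom} on $[t,T]$, for the filtration of $W(\cdot)-W(t)$. Here $U$ replaces $\mathbf G$, and $\mathbf a$ consists only of the initial value $\alpha$. The norm of the corresponding $L$ is bounded independently of $t$. Since $Y(t)$ is a component of $\mathbf w$, Lemma \ref{est} gives
\[
|\Pi_1(t)b|\le\kappa|\alpha|,\qquad\text{and hence}\qquad |b|\le|\alpha|+|U-\Lambda(t)|\,|\Pi_1(t)b|\le\kappa'|\alpha| .
\]
The constants depend only on the data and on a bound for $|U|$.

The choice $U=\Lambda(t)$ gives $|\Pi_1(t)|\le\kappa$. The choice $U=\mathbf S(s)$ shows, after transposition, that $I+\Pi_1(t)(\mathbf S(s)-\Lambda(t))$ has an inverse of norm at most $\kappa'$, for every $s$. Recall that $\sS=\mathbf S-\Lambda$ and that $\Lambda$ is uniformly continuous. So there is $\varepsilon>0$, independent of $t$, such that
\[
|(I+\Pi\sS(s))^{-1}|\le2\kappa'\qquad\text{whenever }|\Pi-\Pi_1(t)|\le\varepsilon\text{ and }|s-t|\le\varepsilon .
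\]
On this set the right side of the first equation in \eqref{R} is bounded and Lipschitz in $\Pi$, uniformly in $t$, and it preserves symmetry. Picard iteration therefore extends $\Pi_1$ to the left by a step independent of $t$. At $t=T$ the bounds are trivial, and finitely many steps reach $0$.

{\it Step 3. Existence of $\Pi_2$.} Now $\bar A,\bar F,\bar N$ are known and bounded. Solve the linear matrix system
\[
\dot{\mathcal X}=\bar A^\top\mathcal X+\bar F\mathcal Y,\qquad \dot{\mathcal Y}=\bar N\mathcal X-\bar A\mathcal Y,\qquad \mathcal X(0)=\sG,\quad\mathcal Y(0)=I .
\]
If $\mathcal Y$ is invertible on $[0,T]$, then $\Pi_2=\mathcal X\mathcal Y^{-1}$ solves the second equation in \eqref{R}. So let $\mathcal Y(\tau)b=0$ for some $\tau\in(0,T]$. We must show that $b=0$.

Put $\phi=-(\mathcal Y+\Pi_1\mathcal X)b$ on $[0,\tau)$ and $\phi=0$ on $[\tau,T]$. By \eqref{R}, $\phi$ satisfies the equation of Step 1 on both intervals. Take the test solution that starts from $X(0)=\sG b$ and restarts from
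\[
X(\tau)=X(\tau-)-\E X(\tau-).
\]
Then $Y(0)=b$, $\mathbf x(0)=\mathbf GY(0)$ and $Y(T)=0$. On $[0,\tau)$, the functions $\E X$ and $\mathcal Xb$ solve the same linear initial value problem. Hence $\E X=\mathcal Xb$ and $\E Y=\mathcal Yb$ there, and $\E Y(\tau-)=0$. Subtracting means in \eqref{test} gives $Y(\tau-)=-\Pi_1(\tau)X(\tau)=Y(\tau)$. Thus $Y$ is continuous, $\E Y(\tau)=0$, and $\mathbf x(\tau)=\mathbf x(\tau-)-\E\mathbf x(\tau-)$.

Define a bounded operator $L_\tau$ like $L$, except that the BSDE restarts at time $\tau$ from $y(\tau-)=y(\tau)-\E y(\tau)$. Subtracting the mean is self-adjoint on $L^2(\Omega)$. So It\^o's formula on the two intervals shows that $L_\tau^*$ is given by \eqref{dual}, with the restart $x(\tau)=x(\tau-)-\E x(\tau-)$. Our test solution therefore satisfies \eqref{hom} with $L_\tau$ in place of $L$ and $\mathbf a=0$. Lemma \ref{est} gives $b=Y(0)=0$.

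{\it Step 4. Uniqueness.} Each Riccati equation has a right side that is Lipschitz in a tube around the solution just constructed. Gronwall's inequality gives uniqueness. Since $\Pi_2^\top$ also solves the second equation in \eqref{R}, $\Pi_2$ is symmetric.
\end{proof}

\section{Application in finance}

System \eqref{open} solves the consumption model of \cite[Section 5]{ZS} in closed form, for costs of the form \eqref{cost}. Here $n=k=1$, $B_i=1$, $Q_i=S_i=0$, $A=-r$ and $C=-\theta$. The interest rate $r$ and the market price of risk $\theta$ are bounded and deterministic. Let
\[
d\rho=-r\rho\,dt-\theta\rho\,dW,\quad\rho(0)=1,\qquad \nu_i=\E\int_0^T\rho^2R_i^{-1}dt .
\]
The forward equations give $x=x(0)\rho$ and $q=q(0)\rho$, with $x(0)=G_1\bar y(0)$ and $q(0)=G_1p(0)+G_2\bar y(0)$. It\^o's formula for $\rho p$ and $\rho\bar y$ gives
\[
p(0)=-\nu_1q(0),\qquad \bar y(0)=\E[\rho(T)\xi]-\nu_1x(0)-\nu_2q(0).
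\]
Hence the optimal initial reserve and consumption rates are
\[
\bar y(0)=\frac{(1+\nu_1G_1)\,\E[\rho(T)\xi]}{(1+\nu_1G_1)^2+\nu_2G_2},\qquad
\bar u_1=-\frac{G_1\bar y(0)}{R_1}\rho,\qquad
\bar u_2=-\frac{G_2\bar y(0)}{(1+\nu_1G_1)R_2}\rho .
\]

\section{Concluding Remarks}

The leader's optimality system has the same form as the follower's, with each weight replaced by a block \eqref{block}. Under (L1) and (L2), this lets one computation give both feedback laws, and one argument solve both pairs of Riccati equations.

Section 3 and identity \eqref{dual} remain valid for bounded adapted coefficients. Lemma \ref{dec} and Proposition \ref{ric} use that the coefficients are deterministic. We do not address the stochastic Riccati equations of the random-coefficient problem raised in \cite{ZS}.

\begin{thebibliography}{99}
\small

\bibitem{BCS15} A. Bensoussan, S. Chen, S.P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games. {\it SIAM J. Control Optim.}, 53 (2015), 1956--1981.

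\bibitem{DZ99} N. Dokuchaev, X.Y. Zhou, Stochastic controls with terminal contingent conditions. {\it J. Math. Anal. Appl.}, 238 (1999), 143--165.

\bibitem{FHH} X. Feng, Y. Hu, J. Huang, Backward Stackelberg differential game with constraints: a mixed terminal-perturbation and linear-quadratic approach. arXiv:2005.11872.

\bibitem{LY18} N. Li, Z. Yu, Forward-backward stochastic differential equations and linear-quadratic generalized Stackelberg games. {\it SIAM J. Control Optim.}, 56 (2018), 4148--4180.

\bibitem{LSX19} X. Li, J. Sun, J. Xiong, Linear quadratic optimal control problems for mean-field backward stochastic differential equations. arXiv:1610.02903.

\bibitem{LZ01} A.E.B. Lim, X.Y. Zhou, Linear-quadratic control of backward stochastic differential equations. {\it SIAM J. Control Optim.}, 40 (2001), 450--474.

\bibitem{LMW26} Q. L\"u, B. Ma, H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach. arXiv:2604.22317.

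\bibitem{MY99} J. Ma, J. Yong, {\it Forward-Backward Stochastic Differential Equations and Their Applications}. Lecture Notes in Math.\ 1702, Springer, 1999.

\bibitem{PP90} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation. {\it Systems Control Lett.}, 14 (1990), 55--61.

\bibitem{P93} S. Peng, Backward stochastic differential equations and applications to optimal control. {\it Appl. Math. Optim.}, 27 (1993), 125--144.

\bibitem{R72} W.T. Reid, {\it Riccati Differential Equations}. Academic Press, 1972.

\bibitem{SW10} J. Shi, Z. Wu, Maximum principle for forward-backward stochastic control system with random jumps and applications to finance. {\it J. Syst. Sci. Complex.}, 23 (2010), 219--231.

\bibitem{SC73} M. Simaan, J.B. Cruz Jr., On the Stackelberg strategy in nonzero-sum games. {\it J. Optim. Theory Appl.}, 11 (1973), 533--555.

\bibitem{S34} H. von Stackelberg, {\it Marktform und Gleichgewicht}. Springer, Vienna, 1934.

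\bibitem{SW21} J. Sun, H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients. arXiv:1912.12439.

\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41 (2002), 1015--1041.

\bibitem{ZS} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with applications. arXiv:1904.08115, April 2019.

\bibitem{ZS2} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with partial information. arXiv:1910.10299.

\end{thebibliography}

\end{document}
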